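# A Short Proof of a Convergence Result for Nash Separable Potential Games

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

In a potential game [1], best responses never lower the potential, but they can stall at a Nash equilibrium that is not even a local maximum. Hicks and MacKenzie [2] showed that small noise removes this obstacle for a class of continuous games on compact action spaces, which they called Nash separable: almost surely, the potential eventually stays close to its maximum. Their theorem extends a result of Anigstein and Anantharam [3] on interference avoidance.

This paper gives a short, self-contained proof of that theorem, for arbitrary compact metric action spaces and arbitrary choices among best responses. The noise is bounded, has full support around the chosen response, and depends on that response with a weak form of continuity. Continuity is not listed among the hypotheses in [2], but the proof there invokes it. We show by example that the statement is false if it is simply omitted.

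The proof in [2] is the only one we know of. It constructs a uniform gain in potential and a uniform probability of achieving that gain, cuts the range of the potential into bands, and solves a recursion for runs of consecutive gains. It also relies on a proposition stated without proof. We replace the gains, bands and recursion by an examination of one limit point of the play, which turns out to be a local maximum. The remaining step, that play is trapped once the potential is high, comes from [2], and we prove it in full.

The other ingredients also have precedents. Our one probabilistic estimate is a standard argument for half of Lévy's conditional Borel–Cantelli lemma [4]. Audet, Bouchet and Bourdin [5] show, for direct search with a monotone objective sequence, that a limit point whose neighborhood is densely sampled is locally optimal. Here noise destroys monotonicity, so we use a limit point associated with the upper limit of the potential. For single-valued dynamics, the long-run effect of small bounded noise is studied through attractors in [6] and [7]. No result from these works is assumed below.

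## 2 PRELIMINARIES

Consider a game with players $1,\dots,n$ and nonempty compact metric action sets $A_i$. The set of action profiles, $A=A_1\times\cdots\times A_n$, is compact under the product metric $d$. We write $N_\delta(\cdot)$ for the open $\delta$-neighborhood in $A$ of a point or a set.

The game has a continuous potential $V:A\to\mathbb R$, which may be exact, ordinal or best response. In each case, a player's best responses are the actions that maximize $V$ when the other actions are held fixed. Let $V_{\max}$ be the maximum of $V$, and let $X_{\max}$ be the set where it is attained.

Let $\Phi(x)$ be the set of profiles that can result from $x$ when players $1,\dots,n$ choose best responses in turn. Explicitly, $\chi\in\Phi(x)$ if and only if, for all $i$ and all $a\in A_i$,

$$V(\chi_1,\dots,\chi_{i-1},\chi_i,x_{i+1},\dots,x_n)\ \ge\ V(\chi_1,\dots,\chi_{i-1},a,x_{i+1},\dots,x_n). \tag{1}$$

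The Nash equilibria are the profiles with $x\in\Phi(x)$.

**Proposition 1:** If $\chi\in\Phi(x)$, then $V(\chi)\ge V(x)$. If $\chi_k\in\Phi(x_k)$ and $(x_k,\chi_k)\to(x,\chi)$, then $\chi\in\Phi(x)$.

*Proof:* For the first claim, put $a=x_i$ in (1) and chain the $n$ inequalities. For the second, pass to the limit in (1). ∎

For each noise bound $\delta>0$ and each $\chi\in A$, let $z(\chi)$ be a random profile whose law depends measurably on $\chi$. The dynamic of [2] is the following.

**Noisy Best Response Iteration ($\delta$NBRI).** Start from $x[0]\in A$. For $t=0,1,2,\dots$:

1. Select any $\chi[t]\in\Phi(x[t])$.
2. Draw $x[t+1]$ according to the law of $z(\chi[t])$.

The selection may be random and may depend on the past. The law in the second step is the conditional law given the history $\mathcal F_t=\sigma(x[0],\chi[0],\dots,x[t],\chi[t])$.

For $q\in\mathbb R$, put

$$\pi_q(\chi)=\Pr\big(V(z(\chi))>q\big). \tag{2}$$

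For each $\delta$ we assume two properties of the noise.

- **(N1)** $d(z(\chi),\chi)\le\delta$ almost surely.
- **(N2)** If $V(y)>q$ for some $y\in N_\delta(\chi)$, then $\pi_q$ is bounded away from zero on a neighborhood of $\chi$.

These properties cover the noise of [2]. There, $z(\chi)$ has a density $p_z(\cdot\,;\chi,\delta)$ that is positive almost everywhere on $\overline{N_\delta(\chi)}$ and vanishes elsewhere. The reference measure $\mu$ is understood to give positive mass to nonempty open sets. At Equation (14) of [2], the probability that $V(z(\chi))$ passes a given level is taken to be continuous, on the ground that the data of the model are continuous. The next proposition shows that continuity of either the probabilities or the density suffices.

**Proposition 2:** Noise with such a density satisfies (N1) and (N2) in each of these cases:

- (a) every $\pi_q$ is continuous, or just lower semicontinuous;
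- (b) for each $z$, the density $p_z(z;\chi,\delta)$ is continuous in $\chi\in N_\delta(z)$;
- (c) $\mu$ is finite and $z(\chi)$ is uniform on $\overline{N_\delta(\chi)}$.

*Proof:* (N1) is immediate. Under the premise of (N2), the set $U=\{V>q\}\cap N_\delta(\chi)$ is open and nonempty. Hence $\pi_q(\chi)>0$, which settles (a). If $\chi_k\to\chi$, Fatou's lemma gives

$$\liminf_k\pi_q(\chi_k)\ \ge\ \int_U\liminf_k p_z(z;\chi_k,\delta)\,d\mu(z).$$

The integrand equals $p_z(z;\chi,\delta)$ in case (b) and is at least $1/\mu(A)$ in case (c), so the integral is positive. ∎

Following [2], the game is *Nash separable* if three conditions hold.

1. Every local maximum of $V$, strict or not, is a global maximum.
2. $V_{\max}$ is isolated among the values of $V$ at Nash equilibria.
3. For some $\delta_m>0$, we have $V(\chi)>V(x)$ whenever $x\in N_{\delta_m}(X_{\max})\setminus X_{\max}$ and $\chi\in\Phi(x)$.

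## 3 CONVERGENCE OF THE NOISY BEST RESPONSE ITERATION (NBRI)

If play eventually stays below some level of the potential, its conditional chances of jumping above that level must tend to zero. A limit point of the chosen responses therefore has no nearby profile whose potential exceeds the upper limit of $V(x[t])$. A suitably chosen limit point is then a local maximum, hence a global one, and it remains only to keep play from drifting away.

The following is Theorem 1 of [2], with the assumptions on the noise made explicit.

**Theorem 1:** Consider a Nash separable potential game with potential $V$, and noise satisfying (N1) and (N2). For every $\varepsilon>0$ there is a $\delta_0>0$ such that, for every $\delta\in(0,\delta_0)$, every $x[0]\in A$ and every rule for selecting best responses, the $\delta$NBRI satisfies

$$\liminf_{t\to\infty}V(x[t])\ \ge\ V_{\max}-\varepsilon\qquad\text{almost surely.}$$

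*Proof:* Let $L=\limsup_{t\to\infty} V(x[t])$.

*Step 1: For every $\delta>0$, $L=V_{\max}$ almost surely.*

Given a rational $q$ and an integer $m\ge0$, let $T$ be the first $t\ge m$ with $V(x[t+1])>q$, or $\infty$ if there is none. The event $\{T\ge t\}$ belongs to $\mathcal F_t$, so

$$\mathbb E\sum_{t\ge m}\mathbf 1_{\{T\ge t\}}\,\pi_q(\chi[t])\ =\ \sum_{t\ge m}\Pr(T=t)\ \le\ 1. \tag{3}$$

Thus, almost surely, the series inside the expectation converges for all of the countably many pairs $(q,m)$. Fix such a realization. If $q>L$, then $T=\infty$ for some $m$. Therefore

$$\pi_q(\chi[t])\to0\qquad\text{for every rational }q>L. \tag{4}$$

By compactness, choose times $t_k\to\infty$ such that $V(x[t_k])\to L$ and $\chi[t_k]$ converges to some $\chi^*$. Proposition 1 gives $V(\chi^*)\ge L$. No $y\in N_\delta(\chi^*)$ can have $V(y)>L$. Otherwise, for a rational $q\in(L,V(y))$, (N2) would keep $\pi_q(\chi[t_k])$ away from zero for large $k$, contrary to (4). Hence

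$$V(y)\ \le\ L\ \le\ V(\chi^*)\qquad\text{for all }y\in N_\delta(\chi^*). \tag{5}$$

So $\chi^*$ is a local maximum with value $L$, and condition 1 gives $L=V_{\max}$.

*Step 2: For small $\delta$, play that reaches a high level stays there.*

On the compact set $A\setminus N_{\delta_m}(X_{\max})$, the potential is bounded away from $V_{\max}$. We can therefore fix $c\in[V_{\max}-\varepsilon,V_{\max})$ so that condition 3 applies to every $x$ with $V(x)=c$. We claim that, for some $\delta_0>0$,

$$V(x)\ge c,\quad \chi\in\Phi(x),\quad d(y,\chi)<\delta_0\qquad\Longrightarrow\qquad V(y)\ge c. \tag{6}$$

If not, there are $x_k$, $\chi_k\in\Phi(x_k)$ and $y_k$ with $V(x_k)\ge c>V(y_k)$ and $d(y_k,\chi_k)\to0$. Along a subsequence $(x_k,\chi_k)\to(x,\chi)$, and then $y_k\to\chi$ too. By Proposition 1 and continuity, $\chi\in\Phi(x)$ and

$$c\le V(x)\le V(\chi)\le c.$$

This contradicts condition 3 and proves (6).

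Now let $0<\delta<\delta_0$. By Step 1, almost surely $V(x[t])\ge c$ at some time $t$. By (N1) and (6), the same then holds at all later times. Since $c\ge V_{\max}-\varepsilon$, the theorem follows. ∎

The following example is not part of the proof. It shows that (N2) cannot be replaced by positivity of the density alone.

**Example:** Let $A=[0,1]^2$ with the maximum norm $|\cdot|$, and give both players the utility $V(x)=4x_1x_2-x_1^2-x_2^2$. Best responses are unique, and

$$\Phi(x)=\big\{\big(\min(2x_2,1),\ \min(4x_2,1)\big)\big\}.$$

The equilibria are $(0,0)$ and $(1,1)$, with potentials $0$ and $V_{\max}=2$. Since $V$ is strictly concave in each variable, every local maximum is an equilibrium, and a round started at a non-equilibrium strictly raises $V$. The origin is not a local maximum, because $V(s,s)=2s^2$. The game is therefore Nash separable.

Fix $\delta\in(0,1)$. If $0<|\chi|\le\delta$, draw $z(\chi)$ uniformly from the square $[0,|\chi|/8]^2\subseteq\overline{N_\delta(\chi)}$ with probability $1-|\chi|$, and uniformly from $\overline{N_\delta(\chi)}$ with probability $|\chi|$. For all other $\chi$, draw it uniformly from $\overline{N_\delta(\chi)}$. Each density is positive on $\overline{N_\delta(\chi)}$ and zero elsewhere.

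Start at $x[0]=(0,\delta/16)$, so that $|\chi[0]|=\delta/4$. As long as the draws use the small square, $0<|\chi[t+1]|\le|\chi[t]|/2$ almost surely. The probability that the other option is ever used is thus at most $\sum_{t\ge0}2^{-t}\delta/4=\delta/2$. With probability greater than $1/2$, then, $V(x[t])\to0=V_{\max}-2$, however small $\delta$ is.

## 4 CONCLUSIONS

For noise satisfying (N1) and (N2), the theorem of Hicks and MacKenzie follows from the identity in (3) and two passages to a convergent subsequence. The proof also separates the roles of the hypotheses. Condition 1 of Nash separability gives $\limsup_t V(x[t])=V_{\max}$ almost surely at every noise level. Condition 3 gives a threshold $\delta_0$ that depends only on the game and on $\varepsilon$. Condition 2 is never used.

The longer argument in [2] also yields a geometric bound on the probability that play has not yet reached a high level. That bound is not part of the theorem, and the present proof does not give a rate.
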